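# Accuracy of the Ensemble Kalman Filter with Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear models the ensemble Kalman filter does not, in general, converge to the filtering distribution. Calvello, Monmarché, Stuart and Vaes showed that its error with $N$ particles is at most $C(\varepsilon+N^{-1/2})$ when the observations are linear and the dynamics are Lipschitz and uniformly within $\varepsilon$ of an affine map. Their constant depends in an unspecified way on the model, the dimension $d$ and the number of steps $J$. We treat arbitrary measurable dynamics and observation maps, with no stability or detectability assumption. The squared error, measured on the scale of the posterior and averaged over the data, is at most a numerical constant times the sum of an accumulated linearization residual and $Jd^2/N$. In the near-linear setting this gives the rate $\sqrt J(\varepsilon+d/\sqrt N)$, and both terms are sharp. For fixed bounded data we prove the original estimate with an explicit constant. On the scale of the posterior this constant is linear in $J$, which is also sharp.

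## 1 Introduction

### 1.1 Literature Review, Contributions and Outline

The ensemble Kalman filter [9] computes the Kalman gain from $N$ interacting particles. Its large ensemble limit was identified in [17, 19], and quantitative Wasserstein convergence to that limit, with random data and nonlinear observations, is proved in [13]. For linear Gaussian models the limit is the true filter. In the linear case there are bounds in terms of an effective dimension [1] and, under stability or detectability hypotheses, long-time results [4, 8, 11].

For nonlinear models the limit is biased. The bias was bounded in [3] for bounded vector fields, in terms of the distance from the true filter to the Gaussians. The work closest to ours is [2], which allows linear growth and finite ensembles. Suppose that the observation map is linear, the dynamics are Lipschitz and uniformly within $\varepsilon$ of an affine map, and the data are bounded. Then [2, Theorem 2.4] compares the ensemble $\mu_J^N$ with the true filter $\mu_J$ after $J$ steps:
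$$\big(\mathbb E|\mu^N_J[\phi]-\mu_J[\phi]|^2\big)^{1/2}\le C_{\rm model}(J)\,\big(\varepsilon+N^{-1/2}\big).\tag{1.1}$$
Here $\phi$ is locally Lipschitz with quadratic growth. The proof uses a moment recursion that takes an exponential at each step, so it yields a tower of exponentials in $J$. The hypothesis excludes every unbounded perturbation of an affine map.

Related questions have been studied for Gaussian filters. One-step errors are analyzed in relative entropy in [20] and in Wasserstein distance in [15]. In [7] a linearized Kalman filter is shown to be accurate uniformly in time when the observation matrix is injective, with a constant that depends on the model.

Our results are as follows. Their constants, unless stated otherwise, are independent of the model, of $J$, and of the total dimension $d$.

1. Theorem 2.1 bounds the Hellinger error of the mean field filter by the residuals of its own least squares linearizations. It holds for every model for which that filter is defined.
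2. Theorem 2.2 gives a corresponding bound for finite ensembles and arbitrary measurable vector fields. In the near-linear setting the rate is $\sqrt J(\varepsilon+d/\sqrt N)$ (Corollary 2.3).
3. Theorem 2.4 treats fixed data and the test functions of [2]. It implies (1.1), removes the linearity and Lipschitz hypotheses, and replaces $C_{\rm model}(J)$ by an explicit multiple of $J$ times the scale of the posterior.
4. Proposition 2.6 shows that the terms $\sqrt J\varepsilon$ and $d\sqrt{J/N}$ for random data, and $J\varepsilon$ for fixed data, are attained within the class of models in [2].

The proofs do not compose one-step Lipschitz estimates. We compare the true filter and the ensemble with the Kalman filter of a conditionally Gaussian model [18]. For the true filter we use relative entropy on path space, as in [5], and a stopping argument of the kind used for Hellinger processes [12, Chapter V]. For the mean field filter we use the interpretation of moment matching as linear regression [16] and the entropy identity of [20]. For the particles we use a synchronous coupling [17], written in the orthogonal form of the Kalman step known from array algorithms [14]. The main new ingredient is a pathwise energy inequality, Lemma B.3. It shows that each error in the gain consumes a comparable part of the error in the ensemble covariance, so that the gain errors are square summable without any contraction.

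Subsections 1.2 and 1.3 fix the notation and the model. Section 2 contains the results, and Section 3 discusses their limitations. The supporting lemmas are proved in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $|v|_S=|S^{-1/2}v|$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $C,c$ without subscripts denote positive *universal* constants, and $a\lesssim b$ means $a\le Cb$.

For a measure $\mu$ we set $\mu[f]=\int f\,d\mu$, and $\mathsf G\mu$ is the Gaussian with the mean and covariance of $\mu$. The Hellinger distance satisfies
$$d_H^2(\mu,\nu):=\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\le 2\wedge{\rm KL}(\mu\|\nu),$$
and $d_H$ dominates $\sup_A|\mu(A)-\nu(A)|$. The triangle inequality in $L^2$ gives
$$\mu[F]\le 2\nu[F]+2t\,d_H^2(\mu,\nu)\qquad\text{whenever }0\le F\le t.\tag{1.2}$$

For an ensemble $v=(v^{(i)})_{i\le N}$ we write $\langle v\rangle=N^{-1}\sum_iv^{(i)}$ and $\|v\|_N^2=\langle|v|^2\rangle$. Empirical covariances are
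$$\mathcal C(v,v')=\big\langle(v-\langle v\rangle)(v'-\langle v'\rangle)^{\mathsf T}\big\rangle,\qquad \mathcal C(v)=\mathcal C(v,v).$$
They satisfy $\|\mathcal C(v,v')\|_F\le\|\mathcal C(v)\|^{1/2}\|v'\|_N$.

### 1.3 Filtering Distribution

Let $\Psi:\mathbb R^{d_u}\to\mathbb R^{d_u}$ and $h:\mathbb R^{d_u}\to\mathbb R^{d_y}$ be Borel. Let $\Sigma,\Gamma\succ0$, $d=d_u+d_y$ and $J\ge1$. The model is
$$u_{j+1}=\Psi(u_j)+\xi_j,\qquad y_{j+1}=h(u_{j+1})+\eta_{j+1},\qquad 0\le j<J,\tag{1.3}$$
where $u_0\sim\mu_0=\mathcal N(m_0,C_0)$, $\xi_j\sim\mathcal N(0,\Sigma)$ and $\eta_j\sim\mathcal N(0,\Gamma)$ are independent. Let $\mathbb P$ be the law of the whole trajectory and let $Y_j=(y_1,\dots,y_j)$. The true filter $\mu_j$ is the law of $u_j$ given $Y_j$. Bayes' formula defines it for every value of $Y_j$. As in [2], $\mathsf P\mu$ is the law of $\Psi(u)+\xi$, and $\mathsf Q\mu$ is the law of $(u,h(u)+\eta)$, when $u\sim\mu$.

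A *surrogate* consists of affine maps $\Psi_j,h_j$, with linear parts $M_j,H_j$, and matrices $\Sigma_j,\Gamma_j\succ0$, all of which are Borel functions of $Y_j$. Let $\mathbb Q$ be the law of the trajectory when step $j$ of (1.3) uses $(\Psi_j,h_j,\Sigma_j,\Gamma_j)$. The Kalman recursion of the surrogate is
$$\begin{aligned}
\widehat m_{j+1}&=\Psi_j(m_j), & \widehat C_{j+1}&=M_jC_jM_j^{\mathsf T}+\Sigma_j,\\
S_{j+1}&=H_j\widehat C_{j+1}H_j^{\mathsf T}+\Gamma_j, & K_{j+1}&=\widehat C_{j+1}H_j^{\mathsf T}S_{j+1}^{-1},\\
m_{j+1}&=\widehat m_{j+1}+K_{j+1}S_{j+1}^{1/2}\zeta_{j+1},\quad & C_{j+1}&=\widehat C_{j+1}-K_{j+1}S_{j+1}K_{j+1}^{\mathsf T}\succ0,
\end{aligned}$$
with normalized innovations $\zeta_{j+1}=S_{j+1}^{-1/2}(y_{j+1}-h_j(\widehat m_{j+1}))$. Set $\nu_j=\mathcal N(m_j,C_j)$, $\widehat\nu_j=\mathcal N(\widehat m_j,\widehat C_j)$ and $\zeta=(\zeta_1,\dots,\zeta_J)$.

The coefficients of step $j$ are constants once $Y_j$ is given, so the usual induction applies [18]. Under $\mathbb Q$ and given $Y_j$,
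$$u_j\sim\nu_j,\qquad u_{j+1}\sim\widehat\nu_{j+1},\qquad\zeta_{j+1}\sim\mathcal N(0,I).\tag{1.4}$$

A *linearization rule* is a surrogate with $\Sigma_j=\Sigma$ and $\Gamma_j=\Gamma$. Examples are a fixed affine model and, for differentiable maps, the Taylor expansions used by the extended Kalman filter.

## 2 The Ensemble Kalman Filter

Subsection 2.1 recalls the algorithm. Subsections 2.2 and 2.3 concern general nonlinear models, and Subsection 2.4 specializes to near-linear ones. Subsection 2.5 gives the lower bounds.

### 2.1 The Algorithm

We study the same algorithm as [2]. It starts from independent $u_0^{(i)}\sim\mu_0$ and uses copies of the noises that are independent of each other and of the data:
$$\begin{aligned}
\widehat u^{(i)}_{j+1}&=\Psi(u^{(i)}_j)+\xi^{(i)}_j,\qquad \widehat y^{(i)}_{j+1}=h(\widehat u^{(i)}_{j+1})+\eta^{(i)}_{j+1},\\
u^{(i)}_{j+1}&=\widehat u^{(i)}_{j+1}+K^N_{j+1}\big(y_{j+1}-\widehat y^{(i)}_{j+1}\big),\\
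K^N_{j+1}&=\mathcal C\big(\widehat u_{j+1},h(\widehat u_{j+1})\big)\big(\mathcal C(h(\widehat u_{j+1}))+\Gamma\big)^{-1}.
\end{aligned}\tag{2.1}$$
Let $\mu_j^N$ and $\widehat\mu^N_j$ be the empirical measures of the $u_j^{(i)}$ and the $\widehat u_j^{(i)}$. The symbol $\mathbb E_Y$ averages over the randomness of the algorithm with the data frozen. The symbol $\mathbb E$ also averages over data drawn from (1.3).

The mean field filter starts from $\mu_0^{\rm EK}=\mu_0$. Its forecast is $\widehat\mu^{\rm EK}_{j+1}=\mathsf P\mu_j^{\rm EK}$. The measure $\mu_{j+1}^{\rm EK}$ is the image of $\mathsf{QP}\mu^{\rm EK}_j$ under
$$(u,y)\mapsto u+\mathcal C^{uy}(\mathcal C^{yy})^{-1}(y_{j+1}-y),\tag{2.2}$$
where $\mathcal C^{uy},\mathcal C^{yy}$ are blocks of the covariance of $\mathsf{QP}\mu^{\rm EK}_j$.

Given a surrogate, and $\bullet\in\{{\rm EK},N\}$, we define the *accumulated residual*
$$\mathcal R^\bullet=\sum_{j=0}^{J-1}\Big((\mu_j^\bullet+\nu_j)\big[|\Psi-\Psi_j|_\Sigma^2\big]+(\widehat\mu^\bullet_{j+1}+\widehat\nu_{j+1})\big[|h-h_j|_\Gamma^2\big]\Big)\in[0,\infty].$$
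It measures nonlinearity only where the approximate filters place their mass, and it does not involve the true filter.

The following assumption is first used in Subsection 2.4.

**Assumption N.** There are affine maps $\Psi_\star,h_\star$ such that $\sup|\Psi-\Psi_\star|_\Sigma^2+\sup|h-h_\star|_\Gamma^2\le\varepsilon^2$.

### 2.2 Stability Theorem: Mean Field Ensemble Kalman Filter

Suppose that the mean field filter is defined, that is, $\Psi\in L^2(\mu_j^{\rm EK})$ and $h\in L^2(\widehat\mu_{j+1}^{\rm EK})$ for all $j$ and all data. Polynomial growth is sufficient. Let $\Psi_j$ and $h_j$ be least squares affine approximations of $\Psi$ and $h$ in these two spaces, and set
$$\Sigma_j=\Sigma+\mu_j^{\rm EK}\big[(\Psi-\Psi_j)(\Psi-\Psi_j)^{\mathsf T}\big],\qquad\Gamma_j=\Gamma+\widehat\mu_{j+1}^{\rm EK}\big[(h-h_j)(h-h_j)^{\mathsf T}\big].$$

**Theorem 2.1 (Stability: Mean Field Filter).** *For this surrogate, $\nu_j=\mathsf G\mu_j^{\rm EK}$ and $\widehat\nu_j=\mathsf G\widehat\mu_j^{\rm EK}$. Moreover,*
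$$\mathbb E\,d_H^2(\mu_J^{\rm EK},\mu_J)\le70\,\mathbb E\big[1\wedge\mathcal R^{\rm EK}\big].$$

*Proof.* Suppose that $\nu_j=\mathsf G\mu_j^{\rm EK}$. Let $\pi$ be the Gaussian law of $(u_{j+1},y_{j+1})$ given $Y_j$ under $\mathbb Q$. Least squares residuals are centered and uncorrelated with the regressor. Hence $\widehat\nu_{j+1}=\mathsf G\widehat\mu^{\rm EK}_{j+1}$ and $\pi=\mathsf{GQP}\mu_j^{\rm EK}$. The affine map (2.2) sends $\mathsf{QP}\mu_j^{\rm EK}$ to $\mu^{\rm EK}_{j+1}$ and sends $\pi$ to $\nu_{j+1}$. The first assertion follows by induction.

By the definition of $\Sigma_j$, the trace terms cancel in the averaged Gaussian relative entropy:
$$\mu_j^{\rm EK}\big[{\rm KL}\big(\mathcal N(\Psi,\Sigma)\|\mathcal N(\Psi_j,\Sigma_j)\big)\big]=\tfrac12\log\det(\Sigma^{-1}\Sigma_j)\le\tfrac12\mu_j^{\rm EK}\big[|\Psi-\Psi_j|^2_\Sigma\big].$$
The same holds for the observation kernel. We apply data processing to (2.2) and the chain rule to the two kernels. Summing over $j$ gives ${\rm KL}(\mu_J^{\rm EK}\|\nu_J)\le\mathcal R^{\rm EK}/2$. Therefore
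$$d_H^2(\mu_J^{\rm EK},\nu_J)\le2(1\wedge\mathcal R^{\rm EK}).$$

In the opposite direction, $\Sigma_j\succeq\Sigma$ gives
$${\rm KL}\big(\mathcal N(\Psi_j(u),\Sigma_j)\|\mathcal N(\Psi(u),\Sigma)\big)\le\tfrac12|\Psi(u)-\Psi_j(u)|_\Sigma^2+\tfrac12\mu_j^{\rm EK}\big[|\Psi-\Psi_j|_\Sigma^2\big],$$
and likewise for $h$. Thus the quantity $\mathcal K$ of Lemma A.1 is at most $\mathcal R^{\rm EK}/2$, and that lemma gives
$$\mathbb E\,d_H^2(\mu_J,\nu_J)\le48\,\mathbb E[1\wedge\mathcal R^{\rm EK}].$$
We conclude by the triangle inequality, since $(\sqrt{48}+\sqrt2)^2<70$. ∎

The right-hand side concerns the approximate filter, whereas that of [2, Theorem 2.1] concerns the true filter. We do not claim that either theorem implies the other.

### 2.3 Stability Theorem: Finite Particle Ensemble Kalman Filter

Fix a linearization rule. It enters the analysis only, and the algorithm is still (2.1). For frozen data we compare the ensemble with an exact sample from the true filter:
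$$\mathcal D_J^2=\inf\ \mathbb E_Y\Big[\frac1N\sum_{i=1}^N1\wedge\big|u_J^{(i)}-v^{(i)}\big|_{C_J}^2\Big].$$
The infimum is over couplings of the ensemble with $(v^{(i)})\sim\mu_J^{\otimes N}$. This is a quadratic Wasserstein distance for a bounded metric on $(\mathbb R^{d_u})^N$. If a test function satisfies
$$|\phi(u)-\phi(v)|\le1\wedge|u-v|_{C_J},\tag{2.3}$$
then the triangle inequality gives
$$\big(\mathbb E_Y|\mu_J^N[\phi]-\mu_J[\phi]|^2\big)^{1/2}\le\mathcal D_J+N^{-1/2}.$$

**Theorem 2.2 (Stability: Finite Particle Filter).** *For all Borel $\Psi,h$, all $J,N\ge1$ and every linearization rule,*
$$\mathbb E\,\mathcal D_J^2+\mathbb E\,d_H^2(\mu_J,\nu_J)\le C\Big(\mathbb E\big[1\wedge\mathcal R^N\big]+\frac{Jd^2}N\Big).$$

The second term on the left shows that $C_J$ describes the scale of the true posterior whenever the right-hand side is small.

The proof uses the whitened particles $x_J^{(i)}=C_J^{-1/2}(u_J^{(i)}-m_J)$. Appendix B constructs an ensemble $\bar x$, matrices $G_j,L_j$, vectors $b_j$ and a nondecreasing sequence $\Delta_j$. With $\ell_j=\|L_j\|_F$ and $\Delta_\star=10^{-7}$, they have the following properties for every value of the data.

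1. The $\bar x^{(i)}$ are independent standard Gaussians. Also $\|G_j\|^2\le1+\ell_j^2$, and
$$b_0=0,\qquad b_{j+1}=G_{j+1}(b_j,0)+L_{j+1}\zeta_{j+1}.$$
The quantities $G_{j+1},L_{j+1},\Delta_{j+1}$ depend on the data only through $Y_j$. See Lemmas B.1 and B.4.
2. $\Delta_J$ is the sum of the terms of $\mathcal R^N$ that involve the ensemble and a sampling error $\mathcal G\ge0$, which satisfies $\mathbb E_Y e^{N\mathcal G/16}\le e^{2Jd^2}$. See Lemma B.2.
3. If $\Delta_j\le\Delta_\star$, then $\sum_{k\le j}\ell_k^2\le510\,\Delta_j$. See Lemma B.3.
4. If $N\ge Jd^2$, there is an event $\Omega$ of probability at least $1-e^{-N/2}$ such that, on $\Omega\cap\{\Delta_J\le\Delta_\star\}$,
$$\|x_J-\bar x-b_J\|_N^2\lesssim\Delta_J,\qquad|b_J|^2\lesssim\Delta_J|\zeta|^2.$$
See Lemma B.4.

*Proof of Theorem 2.2.* The left-hand side is at most 3, so we may assume $N\ge Jd^2$. We take the product of $\mathbb P$, and of $\mathbb Q$, with the law of the algorithmic noise. This does not change their Hellinger distance. Lemma A.1 applies with $\mathcal K\le\mathcal R^N/2$ and gives
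$$d_H^2(\mathbb P,\mathbb Q)+\mathbb E\,d_H^2(\mu_J,\nu_J)\lesssim\mathbb E[1\wedge\mathcal R^N].\tag{2.4}$$

We first work under $\mathbb Q$. Let $\mathcal F_j$ be generated by $Y_j$ and all the algorithmic noise. Set $\chi_j=\mathbf 1\{\Delta_j\le\Delta_\star\}$ and $\Pi_j=\prod_{k\le j}(1+\ell_k^2)$. By (1.4), $\zeta_{j+1}$ is standard Gaussian given $\mathcal F_j$. Item 1 therefore gives
$$\mathbb E^{\mathbb Q}\Big[\frac{\chi_{j+1}|b_{j+1}|^2}{\Pi_{j+1}}\,\Big|\,\mathcal F_j\Big]\le\frac{\chi_j|b_j|^2}{\Pi_j}+\chi_{j+1}\ell_{j+1}^2.$$
Item 3, applied at the last index with $\chi_j=1$, shows that $\sum_j\chi_j\ell_j^2\lesssim1\wedge\Delta_J$. It also shows that $\Pi_J\le2$ when $\chi_J=1$. Hence $\mathbb E^{\mathbb Q}[\chi_J|b_J|^2]\lesssim\mathbb E^{\mathbb Q}[1\wedge\Delta_J]$. By item 4 and Markov's inequality,
$$\mathbb E^{\mathbb Q}\big[1\wedge\|x_J-\bar x\|_N^2\big]\lesssim\mathbb E^{\mathbb Q}[1\wedge\Delta_J]+e^{-N/2}.$$

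We now transfer both expectations to $\mathbb P$, using (1.2) and (2.4). Item 2 and Jensen's inequality give $\mathbb E\,\mathcal G\le32Jd^2/N$. Therefore
$$\mathbb E\big[1\wedge\|x_J-\bar x\|_N^2\big]\lesssim\mathbb E[1\wedge\mathcal R^N]+Jd^2/N.$$

Given the data, $m_J+C_J^{1/2}\bar x$ has law $\nu_J^{\otimes N}$. The triangle inequality and Lemma A.2, applied to each particle, yield
$$\mathcal D_J^2\lesssim\mathbb E_Y\big[1\wedge\|x_J-\bar x\|_N^2\big]+d_H^2(\mu_J,\nu_J).\tag{2.5}$$
Taking expectations completes the proof. ∎

### 2.4 Error Estimates in the Near-Linear Setting

From now on, statements about particles use the constant rule $(\Psi_j,h_j)=(\Psi_\star,h_\star)$. Thus $\nu_J$ is the Kalman filter of the affine model.

**Corollary 2.3 (Error Estimate: Random Data).**

*(i) Under Assumption N,*
$$\big(\mathbb E\,d_H^2(\mu_J^{\rm EK},\mu_J)\big)^{1/2}\le17\sqrt J\,\varepsilon,\qquad(\mathbb E\,\mathcal D_J^2)^{1/2}\le C\sqrt J\Big(\varepsilon+\frac d{\sqrt N}\Big).$$

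*(ii) Let $(\Psi,h)=(\Psi_\star,h_\star)+\epsilon f$, where $0\le\epsilon\le1$ and $f$ is Borel with polynomial growth. Then*
$$(\mathbb E\,\mathcal D_J^2)^{1/2}\le C_f\,\epsilon+Cd\sqrt{J/N},$$
*where $C_f$ depends on the model and on $J$, but not on $\epsilon$ or $N$.*

*Proof.* (i) For the constant rule, $\mathcal R^N\le2J\varepsilon^2$.

For the least squares surrogate, let $e=\sup|\Psi-\Psi_\star|_\Sigma$ and $t^2=\mu_j^{\rm EK}[|\Psi_j-\Psi_\star|_\Sigma^2]$. The integrand is quadratic, so its integral against $\mathsf G\mu_j^{\rm EK}$ is also $t^2$. Orthogonality gives $t\le e$ and
$$(\mu_j^{\rm EK}+\mathsf G\mu_j^{\rm EK})\big[|\Psi-\Psi_j|_\Sigma^2\big]\le e^2-t^2+(e+t)^2\le4e^2.$$
The same argument applies to $h$, so $\mathcal R^{\rm EK}\le4J\varepsilon^2$. Now apply Theorems 2.1 and 2.2.

(ii) All moments of the data are bounded uniformly in $\epsilon$, and $m_j,\widehat m_j$ are affine in the data. Moreover $\|K^N_j\|\le\|\Gamma^{-1}\|\,\|\widehat u_j\|_N\|h(\widehat u_j)\|_N$. Hölder's inequality, exchangeability and induction on $j$ then bound every moment of every particle, uniformly in $\epsilon$ and $N$. Hence $\mathbb E\mathcal R^N=O(\epsilon^2)$ uniformly in $N$, and Theorem 2.2 applies. ∎

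We turn to fixed data and to the test functions of [2], namely those with
$$|\phi(u)-\phi(v)|\le L_\phi|u-v|(1+|u|+|v|).\tag{2.6}$$
Set
$$\delta=\sqrt J\Big(\varepsilon+\frac d{\sqrt N}\Big),\qquad\Theta=\big(Jd+|\zeta|^2\big)^{1/2},\qquad s_\phi=L_\phi\|C_J\|^{1/2}\Big(1+\sqrt{|m_J|^2+\operatorname{tr}C_J}\Big).$$
By the Gaussian Poincaré inequality, the standard deviation of $\phi$ under $\nu_J$ is at most $2s_\phi$.

**Theorem 2.4 (Error Estimate: Fixed Data).** *Under Assumption N, every data sequence satisfies $\mathcal D_J\le C\Theta\delta$. If $\Theta\delta\le c$, then every $\phi$ satisfying (2.6) obeys*
$$\big(\mathbb E_Y|\mu_J^N[\phi]-\mu_J[\phi]|^2\big)^{1/2}\le C\,s_\phi\,\Theta\delta.$$
*Furthermore,*
$$\Theta\delta\le\kappa_Y J\Big(\varepsilon+\frac d{\sqrt N}\Big),\qquad\kappa_Y^2=d+\max\big\{|\Psi_\star(m_0)|_\Sigma^2,|\Psi_\star(0)|_\Sigma^2\big\}+\max_{j\le J}|y_j-h_\star(0)|_\Gamma^2.$$

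The proof uses three facts from Appendix C.

1. If $\delta\le c$, then $\mathbb E_Y\|x_J-\bar x\|_N^4\lesssim(\Theta\delta)^4$. See Lemma C.2.
2. If $\Theta\delta\le1$, then ${\rm KL}(\mu_J\|\nu_J)\lesssim(\Theta\delta)^2$. See Lemma C.3.
3. $\Theta^2\le J\kappa_Y^2$. See Lemma C.3.

*Proof of Theorem 2.4.* The last assertion follows from item 3. The bound on $\mathcal D_J$ is trivial if $\Theta\delta>c$. Otherwise it follows from (2.5) and items 1 and 2.

Let $\bar u=m_J+C_J^{1/2}\bar x$, $\varsigma=\|C_J\|^{1/2}$ and $t=\|x_J-\bar x\|_N$. By (2.6) and the Cauchy–Schwarz inequality,
$$\big|\mu_J^N[\phi]-\langle\phi(\bar u)\rangle\big|\le L_\phi\,\varsigma t\,\big(1+2\|\bar u\|_N+\varsigma t\big).$$
Item 1 and the Gaussian fourth moment bound show that the $L^2$ norm of the right-hand side is $\lesssim s_\phi\Theta\delta$. By independence, the $L^2$ norm of $\langle\phi(\bar u)\rangle-\nu_J[\phi]$ is at most $2s_\phi/\sqrt N\lesssim s_\phi\Theta\delta$.

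Finally, item 2 and Talagrand's inequality (A.1) give a coupling of $\mu_J$ and $\nu_J$ whose root mean square distance in $|\cdot|_{C_J}$ is $\lesssim\Theta\delta$. The same Cauchy–Schwarz argument then gives $|\mu_J[\phi]-\nu_J[\phi]|\lesssim s_\phi\Theta\delta$. ∎

**Remark 2.5.** Theorem 2.4 implies (1.1). In the remaining range $\Theta\delta>c$, the quantity $\varepsilon+N^{-1/2}$ is bounded below, so (1.1) asserts only that the error is bounded. This follows from the moment bounds in the proof of Corollary 2.3(ii) and in [2, Lemma B.3].

### 2.5 Lower Bounds

Let $u=(v,w)\in\mathbb R^2$, $m_0=0$, $C_0=\Sigma=I$ and $\Gamma=1$. Consider
$$\Psi(v,w)=\big(2v,\ \varepsilon\psi(v)\big),\qquad h(v,w)=w,\qquad\psi(v)=\cos\big(\pi\log_2(1+v^2)\big).\tag{2.7}$$
This model does not depend on $J$. It satisfies Assumption N with $\Psi_\star(v,w)=(2v,0)$ and $h_\star=h$. It also satisfies the hypotheses of [2, Theorem 2.4].

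**Proposition 2.6 (Sharpness).**

*(i) For the model (2.7) there are functions $\phi_J$ satisfying (2.3) and (2.6), with $s_{\phi_J}\le1$ for the data $y_j\equiv1$, such that for all large $J$*
$$\liminf_{\varepsilon\to0}\ \lim_{N\to\infty}\ \frac1\varepsilon\big\|\mu_J^N[\phi_J]-\mu_J[\phi_J]\big\|_{L^2}\ge\begin{cases}cJ&\text{for the data }y_j\equiv1,\\ c\sqrt J&\text{for data drawn from (1.3).}\end{cases}$$
*The same holds with $\mu_J^{\rm EK}$ in place of $\mu_J^N$.*

*(ii) Take $\varepsilon=0$ and $v,w\in\mathbb R^k$ with identity covariances, so that $d=3k$. For $J\ge16$,*
$$\liminf_{N\to\infty}N\,\mathbb E\,\mathcal D_J^2\ge Jd^2/3600.$$

*Proof.* (i) Under the prior, $\theta_j=2^{-j}v_j$ has variance in $[1,4/3]$ and converges almost surely to $\theta\sim\mathcal N(0,4/3)$. Moreover,
$$\psi(v_j)=\cos\big(\pi\log_2(4^{-j}+\theta_j^2)\big)\longrightarrow\cos(\pi\log_2\theta^2).$$
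The limit is a nonconstant function of $\theta^2$. By density in $L^2$, it has covariance $\varrho\ne0$ with $F(\theta^2)$ for some compactly supported Lipschitz function $F$.

Set $\phi_J(v,w)=F(4^{-J}v^2)$. Here $C_J=\operatorname{diag}(4^J\operatorname{Var}\theta_J,1/2)$ and $m_J=(0,y_J/2)$, and we may take $L_{\phi_J}=4^{-J}\operatorname{Lip}F$. The requirements on $\phi_J$ therefore hold once $F$ is multiplied by a small constant independent of $J$.

For Lipschitz $\Psi$, linear $h$, fixed data and $\phi$ satisfying (2.6), one has $\mu_J^N[\phi]\to\mu_J^{\rm EK}[\phi]$ in $L^2$; see [17] or [2, Lemma D.1]. Since $\phi_J$ is bounded, this also holds for random data. So it suffices to treat the mean field filter.

Because $\psi$ is even, induction shows that the $v$-component of the mean field gain vanishes. The $v$-marginal of $\mu_J^{\rm EK}$ is therefore the prior. On the other hand, $y_{j+1}$ equals $\varepsilon\psi(v_j)$ plus independent $\mathcal N(0,2)$ noise. The true filter thus reweights the prior law of the $v$-trajectory by
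$$\exp\sum_{j<J}\Big(\frac\varepsilon2y_{j+1}\psi(v_j)-\frac{\varepsilon^2}4\psi(v_j)^2\Big).$$
For fixed $J$, and locally uniformly in the data, we obtain
$$\mu_J[\phi_J]-\mu_J^{\rm EK}[\phi_J]=\frac\varepsilon2\sum_{j<J}\varrho_{j,J}\,y_{j+1}+O(\varepsilon^2),\qquad\varrho_{j,J}=\operatorname{Cov}\big(F(\theta_J^2),\psi(v_j)\big).$$
The $\varrho_{j,J}$ are bounded, and they tend to $\varrho$ as $j\to\infty$, uniformly in $J>j$. This proves the bound for $y_j\equiv1$. For random data, the $y_j$ converge almost surely to independent $\mathcal N(0,2)$ variables as $\varepsilon\to0$. Fatou's lemma gives the lower bound $(\frac12\sum_j\varrho_{j,J}^2)^{1/2}\ge c\sqrt J$.

(ii) Now $\mu_J=\nu_J$, and the $y_j$ are independent with law $\mathcal N(0,2I)$. The data only translate the ensemble. So the $v$-block of the gain,
$$K^v_j=\mathcal C(\widehat v_j,\widehat w_j)(\mathcal C(\widehat w_j)+I)^{-1},$$
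does not depend on the data, and neither does $2^{-J}\langle v_J\rangle-\sum_j2^{-j}K_j^vy_j$. It follows that
$$\mathbb E|\langle x_J\rangle|^2\ge\tfrac32\sum_{j=1}^J4^{-j}\,\mathbb E\|K_j^v\|_F^2.$$
Given $\widehat v_j$, the columns of $\sqrt N\,\mathcal C(\widehat v_j,\widehat w_j)$ are independent with law $\mathcal N(0,\mathcal C(\widehat v_j))$. By the convergence result quoted above, $4^{-j}\mathcal C(\widehat v_j)$ tends in probability to a matrix $\succeq I$, and $\mathcal C(\widehat w_j)\to I$. Fatou's lemma gives
$$\liminf_{N\to\infty}N\,\mathbb E|\langle x_J\rangle|^2\ge3Jk^2/8.$$

Given the data, couple $x_J$ in any way with a standard Gaussian sample $\tilde x$, and let $t=\langle1\wedge|x_J-\tilde x|^2\rangle$. For every unit vector $e$ and every vector $z$ we have $|e\cdot z|\le(1\wedge|z|)(1+|e\cdot z|)$. Hence $|\langle x_J-\tilde x\rangle|\le5\sqrt t$ on the event that both ensembles have empirical second moment matrices of norm at most 4.

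By Lemma C.2 and the law of large numbers, the probability of this event tends to one uniformly over couplings. The same lemma shows that $N|\langle x_J\rangle|^2$ is bounded in $L^2$ for large $N$, so the complementary event contributes nothing in the limit. Since $N\,\mathbb E|\langle\tilde x\rangle|^2=2k$, we find
$$50\liminf_{N\to\infty}N\,\mathbb E\,\mathcal D_J^2\ge\tfrac38Jk^2-4k\ge\tfrac18Jk^2.\qquad∎$$

## 3 Discussion and Future Directions

The accuracy of the ensemble Kalman filter is controlled by two dimensionless quantities: the accumulated linearization residual, in units of the noise, and $Jd^2/N$. Lipschitz constants and the instability of the dynamics do not enter separately. The results have the following limitations.

1. Theorems 2.1 and 2.2 average over the data. A bound in terms of the residual for an individual data sequence would be useful as a diagnostic.
2. In Theorem 2.4 the factor $J$ multiplying $\varepsilon$ is optimal. We do not claim this for the factor multiplying $N^{-1/2}$. The numerical constants for finite ensembles have not been optimized and are large.
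3. The bounds make no use of stability or of low effective dimension. Proposition 2.6 shows that the rate in Corollary 2.3(i) can be improved only under additional hypotheses.
4. The proofs rely on Gaussian noise with invertible covariance.

## References

1. O. Al-Ghattas, D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. arXiv:2208.03246.
2. E. Calvello, P. Monmarché, A. M. Stuart, U. Vaes. Accuracy of the ensemble Kalman filter in the near-linear setting. arXiv:2409.09800.
3. J. A. Carrillo, F. Hoffmann, A. M. Stuart, U. Vaes. The mean field ensemble Kalman filter: near-Gaussian setting. arXiv:2212.13239.
4. X. Cheng, D. Sanz-Alonso, N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.
5. J. M. C. Clark, D. L. Ocone, C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems* 12, 1999.
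6. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
7. P. Del Moral, M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.
8. P. Del Moral, B. Nasri, B. Rémillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392.
9. G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.* 99, 1994.
10. N. Halko, P. G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
11. F. Hoffmann, S. Park, A. M. Stuart. Large-time behavior and accuracy of the mean-field ensemble Kalman filter in the linear detectable setting. arXiv:2606.07729.
12. J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2003.
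13. F. J. N. Jorgensen, R. Baptista, F. Hoffmann, Y. Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.
14. T. Kailath, A. H. Sayed, B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.
15. T. Karvonen, S. Särkkä. Wasserstein bounds for non-linear Gaussian filters. arXiv:2503.21643.
16. T. Lefebvre, H. Bruyninckx, J. De Schutter. Comment on "A new method for the nonlinear transformation of means and covariances in filters and estimators". *IEEE Trans. Automat. Control* 47, 2002.
17. F. Le Gland, V. Monbet, V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. In *The Oxford Handbook of Nonlinear Filtering*, 2011.
18. R. S. Liptser, A. N. Shiryaev. *Statistics of Random Processes II*, Chapter 13. Springer, 2001.
19. J. Mandel, L. Cobb, J. D. Beezley. On the convergence of the ensemble Kalman filter. *Appl. Math.* 56, 2011.
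20. M. R. Morelande, Á. F. García-Fernández. Analysis of Kalman filter approximations for nonlinear measurements. *IEEE Trans. Signal Process.* 61, 2013.
21. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

## A Auxiliary Results

Let $\gamma$ be a standard Gaussian measure. Talagrand's inequality [21] for the Wasserstein distance $W_2$, and Gaussian concentration for 1-Lipschitz functions $f$, state that
$$W_2^2(\mu,\gamma)\le2\,{\rm KL}(\mu\|\gamma),\qquad\gamma\big[e^{(f-\gamma[f])^2/4}\big]\le\sqrt2.\tag{A.1}$$
Let $\Xi$ be an $n\times m$ matrix of independent standard Gaussians, with pseudoinverse $\Xi^+$. Then
$$\Pr\big(\|\Xi\|>\sqrt n+\sqrt m+t\big)\le e^{-t^2/2},\qquad\Pr\Big(\|\Xi^+\|>\frac{e\sqrt m\;t}{m-n+1}\Big)\le t^{-(m-n)}.\tag{A.2}$$
The first bound holds for $t\ge0$ [6, Theorem II.13]. The second holds for $t\ge1$, $n\ge2$ and $m\ge n+4$ [10, Proposition 10.4].

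**Lemma A.1.** *For any surrogate, let $\mathcal K=\sum_{j<J}k_j$, where*
$$k_j=\nu_j\big[{\rm KL}\big(\mathcal N(\Psi_j,\Sigma_j)\|\mathcal N(\Psi,\Sigma)\big)\big]+\widehat\nu_{j+1}\big[{\rm KL}\big(\mathcal N(h_j,\Gamma_j)\|\mathcal N(h,\Gamma)\big)\big].$$
*Then $d_H^2(\mathbb P,\mathbb Q)\le24\,\mathbb E[\frac14\wedge\mathcal K]$ and $\mathbb E\,d_H^2(\mu_J,\nu_J)\le4\,d_H^2(\mathbb P,\mathbb Q)$.*

*Proof.* Each $k_j$ is a function of $Y_j$. Let $\tau$ be the first $j<J$ with $k_0+\dots+k_j>1/4$, and let $\tau=J$ if there is none. Let $\mathbb P'$ be the law of the process whose step from $j$ to $j+1$ follows (1.3) when $j<\tau$, and follows the surrogate otherwise.

The variable $F=\frac14\wedge\mathcal K$ is determined by the data up to time $\tau$. It therefore has the same law under $\mathbb P$ and $\mathbb P'$. By the chain rule, (1.4) and (1.2),
$$d_H^2(\mathbb P',\mathbb Q)\le{\rm KL}(\mathbb Q\|\mathbb P')=\mathbb E^{\mathbb Q}\sum_{j<\tau}k_j\le\mathbb E^{\mathbb Q}F\le2\,\mathbb EF+\tfrac12d_H^2(\mathbb P',\mathbb Q).$$
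Hence $d_H^2(\mathbb P',\mathbb Q)\le4\,\mathbb EF$. The measures $\mathbb P$ and $\mathbb P'$ agree on $\{\tau=J\}$, so
$$d_H^2(\mathbb P,\mathbb P')\le2\,\mathbb P(\tau<J)\le8\,\mathbb EF.$$
The first claim follows because $(2+\sqrt8)^2<24$.

Now let $\mathbb P_Y,\mathbb Q_Y$ be the two laws of the data. The quantity $(\mathbb E\,d_H^2(\mu_J,\nu_J))^{1/2}$ is the Hellinger distance between $\mathbb P_Y(dY)\mu_J(du)$ and $\mathbb P_Y(dY)\nu_J(du)$. Inserting $\mathbb Q_Y(dY)\nu_J(du)$ between them bounds it by $d_H(\mathbb P,\mathbb Q)+d_H(\mathbb P_Y,\mathbb Q_Y)\le2d_H(\mathbb P,\mathbb Q)$. ∎

**Lemma A.2.** *If $\mu\ll\gamma$, there is a coupling $(X,X')$ of $\mu$ and $\gamma$ with $\mathbb E[1\wedge|X-X'|^2]\le76\,d_H^2(\mu,\gamma)$.*

*Proof.* Let $\rho=d\mu/d\gamma$, $H^2=d_H^2(\mu,\gamma)$ and $t=\gamma[(\rho-4)_+]$. Since $\rho\le4(\sqrt\rho-1)^2$ when $\rho\ge4$, we have $t\le4H^2$. The claim is trivial if $t\ge1/2$.

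Otherwise set $\mu'=(\rho\wedge4)\gamma/(1-t)$. Bounding relative entropy by the $\chi^2$ divergence gives
$${\rm KL}(\mu'\|\gamma)\le4\gamma\big[(\rho\wedge4-1)^2\big]\le36H^2.$$
By (A.1), $W_2^2(\mu',\gamma)\le72H^2$. Since $\mu\ge(1-t)\mu'$, we can couple $\mu$ and $\mu'$ so that they differ with probability at most $t$. Gluing the two couplings proves the claim. ∎

## B Technical Results for Theorem 2.2

The data and the linearization rule are fixed throughout this appendix. All vectors built from particles are ensembles, and we omit the index $i$.

### B.1 Orthogonal Form of the Algorithm

Write $u_0=m_0+C_0^{1/2}\omega_0$ with $\omega_0$ standard Gaussian. Set $x_0=\omega_0$, and $x_j=C_j^{-1/2}(u_j-m_j)$ for $j\ge1$. The whitened noise and the whitened residual are
$$\omega_{j+1}=\big(\Sigma^{-1/2}\xi_j,\ \Gamma^{-1/2}\eta_{j+1}\big),\qquad a_{j+1}=\big(\Sigma^{-1/2}(\Psi-\Psi_j)(u_j),\ \Gamma^{-1/2}(h-h_j)(\widehat u_{j+1})\big).$$

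Within one step we drop the index $j+1$. Define the linear map $O=O_{j+1}:(x,\xi',\eta')\mapsto(p,q)\in\mathbb R^{d_u}\times\mathbb R^{d_y}$ by
$$v=M_jC_j^{1/2}x+\Sigma^{1/2}\xi',\qquad q=S^{-1/2}\big(H_jv+\Gamma^{1/2}\eta'\big),\qquad p=C_{j+1}^{-1/2}\big(v-KS^{1/2}q\big).$$
Let $z=(x_j,\omega+a)$ and $\tilde z=z-(0,0,\Gamma^{-1/2}\eta)$. Set
$$Z=\mathcal C(z),\qquad\tilde Z=\mathcal C(\tilde z)+\operatorname{diag}(0,0,I),\qquad T=OZO^{\mathsf T},\qquad\tilde T=O\tilde ZO^{\mathsf T}.$$
Superscripts $p,q$ denote blocks of $T$ and $\tilde T$. Finally, let
$$L=C_{j+1}^{-1/2}(K^N-K)S^{1/2},\qquad G=[I,-L]\,O.$$
None of these objects depends on $y_{j+1},\dots,y_J$.

**Lemma B.1.** *We have $OO^{\mathsf T}=I$ and $GG^{\mathsf T}=I+LL^{\mathsf T}$. Moreover,*
$$x_{j+1}=Gz+L\zeta_{j+1},\qquad L=\tilde T^{pq}(\tilde T^{qq})^{-1}.$$

*Proof.* For a standard Gaussian input, $v$ has covariance $\widehat C_{j+1}$ and $q$ is standard Gaussian. The vector $v-KS^{1/2}q$ is uncorrelated with $q$ and has covariance $C_{j+1}$. So $OO^{\mathsf T}=I$, and the formula for $GG^{\mathsf T}$ follows.

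For the input $z$ we get $v=\widehat u-\widehat m$ and $S^{1/2}q=\widehat y-h_j(\widehat m)$. Hence
$$u_{j+1}-m_{j+1}=v-KS^{1/2}q+(K^N-K)S^{1/2}(\zeta_{j+1}-q),$$
which is the recursion.

For the input $\tilde z$ we get the same $v$, and $S^{1/2}q=h(\widehat u)-h_j(\widehat m)$. With $S^N=\mathcal C(h(\widehat u))+\Gamma$, it follows that
$$\tilde T^{qq}=S^{-1/2}S^NS^{-1/2},\qquad\tilde T^{pq}=C_{j+1}^{-1/2}\big(\mathcal C(\widehat u,h(\widehat u))-KS^N\big)S^{-1/2}.$$
This gives the formula for $L$. ∎

### B.2 Energy Inequality

Let $X_j=\mathcal C(x_j)$ and $r_j=\|a_j\|_N$, with $r_0=0$. Define
$$g_j^2=\frac{\|\mathcal C(x_{j-1},\omega_j)\|_F^2}{1+\|X_{j-1}\|}+\big\|\mathcal C(\omega_j)^{1/2}-I\big\|_F^2,\qquad\mathcal G=\sum_{j=0}^Jg_j^2,\qquad\Delta_j=\sum_{k=0}^j(g_k^2+r_k^2).$$
The first term of $g_j^2$ is omitted when $j=0$.

**Lemma B.2.** $\mathbb E_Y\,e^{N\mathcal G/16}\le e^{2Jd^2}$.

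*Proof.* Write $Ng_j^2=f_1^2+f_2^2$ according to the two terms, and condition on $\omega_0,\dots,\omega_{j-1}$.

The columns of $\sqrt N\,\mathcal C(x_{j-1},\omega_j)$ are independent with law $\mathcal N(0,X_{j-1})$. So $f_1^2$ is dominated by a $\chi^2$ variable with $d^2$ degrees of freedom, and $e^{f_1^2/8}$ has mean at most $(4/3)^{d^2/2}$.

The vector of singular values of a matrix is 1-Lipschitz for the Frobenius norm. Hence $f_2$ is a 1-Lipschitz function of the ensemble $\omega_j$. Its second moment is at most $N\,\mathbb E\|\mathcal C(\omega_j)-I\|_F^2\le2d^2$. By (A.1), $e^{f_2^2/8}$ has mean at most $\sqrt2e^{d^2/2}$.

The Cauchy–Schwarz inequality now bounds the conditional mean of $e^{Ng_j^2/16}$ by $e^{d^2}$. We iterate over the $J+1\le2J$ indices. ∎

**Lemma B.3.** *Let $e_j=\|X_j-I\|_F$. If $\Delta_j\le\Delta_\star=10^{-7}$, then*
$$e_j^2+\frac13\sum_{k=1}^j\ell_k^2\le170\,\Delta_j.$$

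*Proof.* When $g_j\le1$, we have $\|\mathcal C(\omega_j)-I\|_F\le3\|\mathcal C(\omega_j)^{1/2}-I\|_F$. This settles the case $j=0$. Assume the claim for $j$, and let $\Delta_{j+1}\le\Delta_\star$. Then $\|X_j\|\le2$.

*Step 1: adding the noise.* Let $Z_0=\operatorname{diag}(X_j,I_d)$. The covariance of $(x_j,\omega)$ is within $3g$ of $Z_0$ in Frobenius norm, so its operator norm is at most 3. Adding $(0,a)$ changes this covariance by at most $2\sqrt3\,r+r^2\le5r$.

The same argument applies to $\tilde Z$, after setting the last block of $(x_j,\omega)$ to zero. Thus
$$\|Z-Z_0\|_F,\ \|\tilde Z-Z_0\|_F\le s:=3g+5r,\qquad s^2\le34(g^2+r^2).$$
Both differences vanish in the upper left block, and this is the only nonzero block of $Z_0-I$. By Pythagoras' theorem and $OO^{\mathsf T}=I$,
$$\|T-I\|_F^2,\ \|\tilde T-I\|_F^2\le\vartheta^2:=e_j^2+s^2\le170\,\Delta_{j+1}\le10^{-4}.$$
Let $\alpha=\|T^{pp}-I\|_F$ and $\beta=\|T^{pq}\|_F$. Then
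$$\alpha^2+2\beta^2\le e_j^2+s^2.\tag{B.1}$$

*Step 2: the gain.* We have $\|\tilde T^{pq}\|_F\le\beta+2s$ and $\tilde T^{qq}\succeq(1-\vartheta)I$. Lemma B.1 gives
$$\ell^2\le(\beta+2s)^2/(1-\vartheta)^2\le3\beta^2+9s^2.\tag{B.2}$$

*Step 3: the analysis.* Since $X_{j+1}=[I,-L]\,T\,[I,-L]^{\mathsf T}$, we have $e_{j+1}\le\alpha+\rho$, where
$$\rho:=2\ell\beta+(1+\vartheta)\ell^2\le8\beta^2+19s^2\le23\vartheta^2\le\vartheta.$$
Therefore
$$e_{j+1}^2\le\alpha^2+3\vartheta\rho\le\alpha^2+\beta^2+s^2.$$
Combining this with (B.1) and (B.2) gives
$$e_{j+1}^2+\tfrac13\ell_{j+1}^2\le e_j^2+5s^2\le e_j^2+170\,(g_{j+1}^2+r_{j+1}^2).$$
This closes the induction. ∎

### B.3 Coupling with a Gaussian Sample

Let $n=d_u+Jd$, so that $n\le2Jd\le Jd^2$. Set $W=(\omega_0,\dots,\omega_J)$ and $A=(0,a_1,\dots,a_J)$, which are ensembles in $\mathbb R^n$. Let $V_j$ consist of the blocks $0,\dots,j$ of $W+A$. Starting from $\Phi_0=\bar\Phi_0=I$, define
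$$\Phi_{j+1}=G_{j+1}\operatorname{diag}(\Phi_j,I_d),\qquad\bar\Phi_{j+1}=[I,0]\,O_{j+1}\operatorname{diag}(\bar\Phi_j,I_d).$$
Put $\bar x=\bar\Phi_JW$ and $\Omega=\{\|\langle WW^{\mathsf T}\rangle\|\le9\}$. With $b_j$ defined by the recursion in Subsection 2.3, Lemma B.1 gives $x_j=\Phi_jV_j+b_j$. In particular,
$$x_J-\bar x=(\Phi_J-\bar\Phi_J)W+\Phi_JA+b_J.\tag{B.3}$$

**Lemma B.4.** *The $\bar x^{(i)}$ are independent standard Gaussians, and*
$$\Phi_j\Phi_j^{\mathsf T}\succeq I,\qquad1+\|\Phi_J-\bar\Phi_J\|_F^2\le\prod_{j\le J}(1+\ell_j^2),\qquad|b_J|\le\|\Phi_J-\bar\Phi_J\|\,|\zeta|.$$
*Item 4 of Subsection 2.3 holds for the event $\Omega$.*

*Proof.* From $OO^{\mathsf T}=I$, induction gives $\bar\Phi_j\bar\Phi_j^{\mathsf T}=\Phi_j\bar\Phi_j^{\mathsf T}=I$. The matrix $\bar\Phi_J$ depends only on the data, which proves the claim about $\bar x$. Also
$$E_j:=\Phi_j\Phi_j^{\mathsf T}-I=(\Phi_j-\bar\Phi_j)(\Phi_j-\bar\Phi_j)^{\mathsf T}\succeq0,\qquad E_{j+1}=G\operatorname{diag}(E_j,0)G^{\mathsf T}+LL^{\mathsf T}.$$
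Thus $1+\operatorname{tr}E_{j+1}\le(1+\ell_{j+1}^2)(1+\operatorname{tr}E_j)$, which is the product bound.

To bound $b_J$, we construct vectors $w_j$ with
$$b_j=-\Phi_jw_j,\qquad\bar\Phi_jw_j=0,\qquad|w_j|^2=\sum_{k\le j}|\zeta_k|^2.$$
Take $w_0=0$. Given $w_j$, let $U=O_{j+1}\operatorname{diag}(\bar\Phi_j,I_d)$. Then $UU^{\mathsf T}=I$, $U(w_j,0)=0$ and $\Phi_{j+1}U^{\mathsf T}=[I,-L_{j+1}]$. So $w_{j+1}=(w_j,0)+U^{\mathsf T}(0,\zeta_{j+1})$ has the three properties. In particular $b_J=-(\Phi_J-\bar\Phi_J)w_J$, which gives the bound on $b_J$.

If $N\ge Jd^2$, then (A.2) shows that $\Omega$ has probability at least $1-e^{-N/2}$. If $\Delta_J\le\Delta_\star$, then Lemma B.3 gives $\|\Phi_J-\bar\Phi_J\|_F^2\lesssim\Delta_J$ and $\|\Phi_J\|^2\le2$. On $\Omega$ we have $\|(\Phi_J-\bar\Phi_J)W\|_N\le3\|\Phi_J-\bar\Phi_J\|_F$. Since $\|A\|_N^2\le\Delta_J$, item 4 follows from (B.3). ∎

## C Technical Results for Theorem 2.4

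In this appendix Assumption N holds, the rule is constant and the data are fixed. The first lemma controls the rare event on which the energy inequality is not available.

**Lemma C.1.** *If $J\varepsilon^2\le1$ and $N\ge64Jd^2$, then $\mathbb E_Y\|\Phi_J\|^{16}\le\exp(CJ+NJ\varepsilon^2/2)$.*

*Proof.* Let $\kappa=\max\{\|\mathcal C(V_J)\|,\|\mathcal C(V_J)^{-1}\|\}\ge1$.

*Step 1: $\|\Phi_J\|\le(3\kappa)^J$.* Fix a step and let $B=\operatorname{diag}(\Phi_j\Phi_j^{\mathsf T},I_d)$. Since $z=\operatorname{diag}(\Phi_j,I_d)V_{j+1}+(b_j,0)$, we have $\kappa^{-1}B\preceq Z\preceq\kappa B$.

Write $\tilde z=(z',a'')$, where $z'$ consists of the first two blocks of $z$, and $|a''|\le\varepsilon\le1$. The quadratic form of $\tilde Z$ at a vector $(e',e'')$ is
$$f=\mathcal C(e'\cdot z'+e''\cdot a'')+|e''|^2.$$
With $t=\mathcal C(e'\cdot z')$, we have $f\le2t+3|e''|^2$, $t\le2f$ and $|e''|^2\le f$. Hence $(3\kappa)^{-1}B\preceq\tilde Z\preceq3\kappa B$. By Lemma B.1,
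$$\Phi_{j+1}\Phi_{j+1}^{\mathsf T}=GBG^{\mathsf T}\preceq3\kappa\,G\tilde ZG^{\mathsf T}=3\kappa\big(\tilde T^{pp}-L\tilde T^{qq}L^{\mathsf T}\big)\preceq9\kappa^2\|\Phi_j\|^2I.$$

*Step 2: change of measure.* Order the blocks of noise as $\omega_0,\xi_0,\eta_1,\xi_1,\dots$, each block containing all $N$ particles. Each block of $A$ is a function of the earlier blocks of $W$. By induction, it is also a function of the earlier blocks of $V_J=W+A$.

Viewed in $\mathbb R^{nN}$, the vector $V_J$ therefore has density $\Lambda=\exp(A\cdot V_J-|A|^2/2)$ with respect to $\gamma$, where $|A|^2\le NJ\varepsilon^2$. The function $\exp(2A\cdot V_J-2|A|^2)$ is also a probability density, so $\gamma[\Lambda^2]\le e^{NJ\varepsilon^2}$. Thus
$$\mathbb E_Y\kappa^{16J}\le e^{NJ\varepsilon^2/2}\,\gamma\big[\kappa^{32J}\big]^{1/2}.$$

Under $\gamma$, the matrix $N\mathcal C(V_J)$ has the law of $\Xi\Xi^{\mathsf T}$, with $\Xi$ of size $n\times(N-1)$. Since $N-1-n\ge N/2$, (A.2) gives $\gamma(\kappa>30t)\le2t^{-N/4}$ for $t\ge1$. As $32J\le N/8$, integration yields $\gamma[\kappa^{32J}]\le3\cdot30^{32J}$. ∎

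**Lemma C.2.** *If $\delta\le c$, then $\mathbb E_Y\|x_J-\bar x\|_N^4\lesssim(\Theta\delta)^4$.*

*Proof.* We have $\Delta_J\le J\varepsilon^2+\mathcal G$, so Lemma B.2 gives $\mathbb E_Y\Delta_J^2\lesssim\delta^4$. By Lemma B.4, the event $\Omega\cap\{\Delta_J\le\Delta_\star\}$ contributes $\lesssim(\Theta\delta)^4$.

The hypothesis gives $J\varepsilon^2\le c^2$ and $Jd^2\le c^2N$. For small $c$, Lemma B.2 bounds the probability of the complementary event by
$$e^{-N/2}+\exp(2Jd^2-N\Delta_\star/32)\le2e^{-c_1N},\qquad c_1=10^{-9}.$$
By (B.3) and Lemma B.4, we always have
$$\|x_J-\bar x\|_N\le2\|\Phi_J\|\,\big(\|W\|_N+1+|\zeta|\big).$$
The last factor has $L^{16}$ norm $\lesssim\Theta$. We apply Hölder's inequality with exponents $2,4,4$, and then Lemma C.1. For small $c$, the complementary event contributes at most
$$C\Theta^4\exp\big(-c_1N/2+CJ+NJ\varepsilon^2/8\big)\lesssim\Theta^4e^{-c_1N/4}\lesssim\Theta^4N^{-2}\le(\Theta\delta)^4.\qquad∎$$

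**Lemma C.3.** *We have $\Theta^2\le J\kappa_Y^2$. If $\tau:=\Theta\sqrt J\varepsilon\le1$, then ${\rm KL}(\mu_J\|\nu_J)\lesssim\tau^2$.*

*Proof.* Parametrize a trajectory of the hidden model by $V\in\mathbb R^n$. Its first block $\omega_0$ determines $u_0=m_0+C_0^{1/2}\omega_0$. Its remaining blocks are
$$\Sigma^{-1/2}\big(u_{j+1}-\Psi_\star(u_j)\big),\qquad\Gamma^{-1/2}\big(y_{j+1}-h_\star(u_{j+1})\big).$$
The vector $\zeta$ is an invertible affine function of $Y_J$, and hence an affine function of $V$. Under $\mathbb Q$, both $V$ and $\zeta$ are standard Gaussian. So $\zeta=RV$ with $RR^{\mathsf T}=I$.

In particular, $|\zeta|\le|V|$ for every trajectory with the given data. Choosing $\omega_0=0$ and $u_1=\dots=u_J=0$ proves the first claim.

Under $\mathbb Q$ and given the data, $V$ has the law $\lambda$ of $R^{\mathsf T}\zeta+(I-R^{\mathsf T}R)\Xi$, where $\Xi$ is now a standard Gaussian vector in $\mathbb R^n$. By Bayes' formula, the true posterior of $V$ is $e^U\lambda/\lambda[e^U]$, with
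$$U=A\cdot V-|A|^2/2.$$
Here $A=A(V)$ lists the whitened values of $\Psi-\Psi_\star$ and $h-h_\star$ along the trajectory, so $|A|\le\sqrt J\varepsilon$. Since $n\le2\Theta^2$,
$$|U|\le\sqrt J\varepsilon\,(|\zeta|+|\Xi|+1)\le2\tau\big(1+|\Xi|/\sqrt n\big).$$
The variable $e^{|\Xi|^2/(4n)}$ has mean at most $\sqrt2$. Hence $\lambda[(e^U-1)^2]\lesssim\tau^2$, and Jensen's inequality gives $\lambda[e^U]\ge e^{-4}$. By data processing and the bound of relative entropy by the $\chi^2$ divergence,
$${\rm KL}(\mu_J\|\nu_J)\le\frac{\lambda\big[(e^U-1)^2\big]}{\lambda[e^U]^2}\lesssim\tau^2.\qquad∎$$
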